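# A CRITICAL GROWTH EXPONENT FOR A SELF-ADAPTIVE CQ STEP-SIZE IN THE SPLIT FEASIBILITY PROBLEM WITH MULTIPLE OUTPUT SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Some recent CQ algorithms compute a Polyak-type step-size, with a parameter $\delta\in(0,1)$, at one iterate and use it at the next, subject to the safeguard $\lambda_{n+1}\le\Phi_n\lambda_n+\Psi_n$. Their analysis requires $\sum\Psi_n<\infty$ and boundedness of $T_n=\Phi_1\cdots\Phi_{n-1}$. We ask how fast $T_n$ may actually grow. Suppose that $\delta\le1/2$, $\sum\Psi_n<\infty$ and $T_{2n}=O(T_n)$. We prove that the iteration with exact projections and no anchor converges weakly to a solution of every consistent split feasibility problem with multiple output sets if and only if $T_n=O(n^{(1-\delta)/2})$. Beyond this threshold, the iterates can tend to infinity on an infinite-dimensional problem with one output set. For $\delta>1/2$, we obtain upper and lower bounds on the exponent. We also prove convergence under polynomial growth for Halpern anchoring with weights $O(1/n)$ and for ball relaxations of smooth strongly convex constraints.

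**Keywords.** Ball-relaxation; CQ algorithm; Critical exponent; Self-adaptive step-size; Split feasibility problem with multiple output sets.

## 1. INTRODUCTION

Let $H,H_1,\dots,H_r$ be real Hilbert spaces, let $A_j:H\to H_j$ be bounded linear operators, and let $C\subset H$ and $Q_j\subset H_j$ be closed convex sets. The split feasibility problem with multiple output sets [12] asks for a point of

$$\Omega=\{x\in C:\ A_jx\in Q_j,\ j=1,\dots,r\}.\tag{1.1}$$

We always assume that $\Omega\neq\emptyset$. For $r=1$ this is the problem of Censor and Elfving [4], and its standard solver is Byrne's CQ algorithm [3]:

$$x_{n+1}=P_C(x_n-\lambda_ng_n),\qquad g_n=A^*(I-P_Q)Ax_n.\tag{1.2}$$

Write $d_n=\|(I-P_Q)Ax_n\|$. To avoid estimating $\|A\|$, López et al. [8] used Polyak-type step-sizes such as $\lambda_n=2\delta d_n^2/\|g_n\|^2$ with $\delta\in(0,1)$. Ma and Liu [9] proposed instead

$$\lambda_{n+1}=\min\Big\{\frac{2\delta d_n^2}{\|g_n\|^2},\ \Phi_n\lambda_n+\Psi_n\Big\},\qquad \Phi_n\ge1,\quad\Psi_n\ge0,\tag{1.3}$$

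where the quotient is read as $+\infty$ if $g_n=0$. They assumed that

$$\sum_n(\Phi_n-1)<\infty,\qquad\sum_n\Psi_n<\infty.\tag{1.4}$$

Summable increments had been used for variational inequalities by Liu and Yang [7]. Zhang and Qin [17] carried (1.3) and (1.4) over to multiple output sets. They selected the most violated constraints at each iteration, and added inertia, a Halpern anchor and the ball relaxations of Yu et al. [14].

The quotient in (1.3) is computed at $x_n$ but used at $x_{n+1}$, possibly for another output set. When $r=1$, $C=H$, $Q$ is a point and $\delta=1/2$, it is the Barzilai–Borwein step [1] for the residual; see also X. Xu [13]. Because of this delay, a step can increase the distance to $\Omega$. Condition (1.4) makes $\{\lambda_n\}$ converge to a positive limit, so that only finitely many steps do so.

In computations, however, the safeguard is meant to be loose. The choice $\Phi_n=1+10^4/n^{1.1}$ in [17] satisfies (1.4), yet it exceeds $1+1/(2n)$ for all $n\le10^{43}$. This suggests the following question.

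> How fast may $T_n:=\Phi_1\cdots\Phi_{n-1}$ (with $T_1=1$) grow before convergence is lost?

To our knowledge, neither convergence nor divergence has been established for (1.3) when $T_n\to\infty$. The safeguards of Malitsky and Mishchenko [10] and of Ou and Themelis [11] permit nonsummable growth. They bound the step-size through differences of consecutive gradients, so their results do not cover (1.3).

In this paper, we show that the threshold is a power of $n$. Assume that $\sum\Psi_n<\infty$ and $T_{2n}=O(T_n)$.

* For $\delta\le1/2$, the iteration with exact projections and no anchor converges weakly to a solution of every problem (1.1) if and only if $T_n=O(n^{(1-\delta)/2})$. For $\Phi_n=1+c/n$, this means $c\le(1-\delta)/2$. At the Barzilai–Borwein value $\delta=1/2$, the critical constant is $1/4$.
* For $\delta\le1/2$, the same growth bound gives strong convergence with exact projections and nonsummable Halpern weights of order $O(1/n)$. Every smaller exponent is allowed for ball relaxations of smooth strongly convex constraints, provided that $C$ is bounded and each $Q_j$ has nonempty interior.
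* For $\delta>1/2$, polynomial growth is still allowed. For exact projections without an anchor, the threshold exponent is strictly below $(1-\delta)/2$. We enclose it in an explicit interval but do not determine it.

The convergence proof compares the iterates with a moving reference point, a technique of Zamani and Glineur [15]. The first phase of our counterexample adapts the triangular constructions of Harvey et al. [5] and of [15]. The exponent $1/4$ also occurs in the study [16] of the last iterate of Polyak's method. We use no theorem from these papers. The additional work here is to control infinitely many overshooting steps without losing a logarithmic factor, and to produce such steps in an actual CQ iteration.

Section 2 collects standard facts. Section 3 contains the algorithm and its convergence theorems. Section 4 constructs the divergent example and derives the threshold.

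## 2. PRELIMINARIES

We write $\rightharpoonup$ for weak convergence and put

$$h(x)=\max_{1\le j\le r}\operatorname{dist}(A_jx,Q_j).$$

This function is convex and continuous, hence weakly lower semi-continuous, and $\Omega=\{x\in C:h(x)=0\}$.

**Lemma 2.1.** [2] *The metric projection onto a nonempty closed convex set $S$ is nonexpansive, and $\langle x-P_Sx,y-P_Sx\rangle\le0$ for all $x$ and all $y\in S$.*

**Lemma 2.2.** [2] *Let $q$ be $\gamma$-strongly convex with $L$-Lipschitz gradient. Then $\|\nabla q(x)\|^2\ge2\gamma(q(x)-\min q)$, and*

$$q(y)-q(x)-\langle\nabla q(x),y-x\rangle\ge\max\Big\{\frac\gamma2\|y-x\|^2,\ \frac1{2L}\|\nabla q(y)-\nabla q(x)\|^2\Big\}.$$

**Lemma 2.3.** (Opial; see [2]) *Suppose that $\{\|x_n-z\|\}$ converges for every $z\in\Omega$ and that all weak cluster points of $\{x_n\}$ lie in $\Omega$. Then $\{x_n\}$ converges weakly to a point of $\Omega$.*

**Lemma 2.4.** [6] *Let $S_n,e_n\ge0$ and $\alpha_n\in[0,1]$ satisfy $S_{n+1}\le(1-\alpha_n)S_n+\alpha_nb_n+e_n$. If $\sum\alpha_n=\infty$, $\limsup b_n\le0$ and $\sum e_n<\infty$, then $S_n\to0$.*

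**Definition 2.5.** A number $\kappa\ge1$ is *admissible* for $\delta$ if $\rho^\kappa>2\delta\rho-1$ for all $\rho\ge1$.

The value $\kappa=1$ is admissible exactly when $\delta\le1/2$. The value $\kappa=2$ is admissible for every $\delta\in(0,1)$.

## 3. THE ALGORITHM AND ITS CONVERGENCE

**Algorithm 3.1.**

*Step 0.* Fix $\delta\in(0,1)$, $\lambda_1>0$, $\Phi_n\ge1$, $\Psi_n\ge0$, $\alpha_n\in[0,1]$, anchors $u_n\to u$ in $H$, and $x_1\in C$. Put $n=1$.

*Step 1.* Choose closed convex sets $Q_{j,n}\supset Q_j$ and compute

$$v_{j,n}=(I-P_{Q_{j,n}})A_jx_n,\qquad d_n=\max_j\|v_{j,n}\|,\qquad I_n=\{j:\|v_{j,n}\|=d_n\}.$$

*Step 2.* Choose $\beta_{j,n}\ge0$ with $\sum_{j\in I_n}\beta_{j,n}=1$ and compute

$$g_n=\sum_{j\in I_n}\beta_{j,n}A_j^*v_{j,n},\qquad z_n=x_n-\lambda_ng_n.$$

*Step 3.* Put $x_{n+1}=P_C(\alpha_nu_n+(1-\alpha_n)z_n)$.

*Step 4.* Define $\lambda_{n+1}$ by (1.3), increase $n$ by one, and return to Step 1.

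The selection rule and the step-size rule are those that [17] uses for the output sets. Unlike [17], we keep a single step-size sequence and project exactly onto $C$. Further input sets can be entered as output sets with $A_j=I$.

Throughout this section, $\kappa$ is admissible, $\sum\Psi_n<\infty$, and one of the following holds:

* **(W)** $\alpha_n=0$ for all $n$;
* **(S)** $\alpha_n>0$, $\sum\alpha_n=\infty$ and $\sup n\alpha_n<\infty$.

We say that *the algorithm converges* if $\{x_n\}$ converges weakly to a point of $\Omega$ in case (W), and strongly to $P_\Omega u$ in case (S). Put

$$\ell_n=\sqrt{\lambda_n}\,d_n,\qquad\mu_n=\lambda_n\|g_n\|^2/d_n^2,$$

with $\mu_n=0$ if $d_n=0$. Thus $\|z_n-x_n\|=\sqrt{\mu_n}\,\ell_n$.

**Proposition 3.2.** *We have $\underline\lambda:=\inf\lambda_n>0$. Moreover, let $y\in H$, $D=\|x_n-y\|$ and $E=\sqrt{\lambda_n}\,h(y)$. Then*

$$\|z_n-y\|^2\le D^2-(2-\mu_n)\ell_n^2+2\ell_nE,\tag{3.1}$$

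$$\|z_n-x_n\|\le\mu_nD+\sqrt{\mu_n}\,E,\tag{3.2}$$

$$\|z_n-y\|\le\max\{1,\mu_n-1\}D+\sqrt{\mu_n}\,E.\tag{3.3}$$

*Proof.* Let $M_0=1+\max_j\|A_j\|$. Since $\|g_n\|\le M_0d_n$, induction gives $\lambda_n\ge\min\{\lambda_1,2\delta/M_0^2\}$.

The three inequalities are trivial if $d_n=0$, so let $d_n>0$. For $j\in I_n$, the point $P_{Q_j}A_jy$ lies in $Q_{j,n}$. Lemma 2.1 therefore gives

$$\langle v_{j,n},A_jx_n-A_jy\rangle\ge d_n^2+\langle v_{j,n},P_{Q_j}A_jy-A_jy\rangle\ge d_n^2-d_nh(y).$$

Hence $\lambda_n\langle g_n,x_n-y\rangle\ge\ell_n(\ell_n-E)$, which yields (3.1). Taking $y\in\Omega$ also shows that $g_n\ne0$.

Put $\hat g=g_n/\|g_n\|$, $a=\langle\hat g,x_n-y\rangle$ and $t=\|z_n-x_n\|$. The same inequality gives $t\le\mu_na+\sqrt{\mu_n}E$, and (3.2) follows.

Finally, let $t'=\min\{t,\mu_n\max\{a,0\}\}$. Then $0\le t-t'\le\sqrt{\mu_n}E$, and $t'=\mu'a$ for some $\mu'\in[0,\mu_n]$. The linear map $w\mapsto w-\mu'\langle\hat g,w\rangle\hat g$ has norm at most $\max\{1,\mu_n-1\}$. Applying it to $x_n-y$ and using the triangle inequality proves (3.3). □

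Replacing $(\Phi_n,\Psi_n)$ by $(\Phi_n+\Psi_n/\lambda_n,0)$ leaves the iterates unchanged. It multiplies $T_n$ by a factor between $1$ and $\exp(\sum\Psi_k/\underline\lambda)$, which affects none of our hypotheses. We therefore take $\Psi_n=0$ in the remaining proofs of this section. Define

$$\rho_n=\frac{\Phi_n\lambda_n}{\lambda_{n+1}}\ge1,\qquad R_n=\prod_{k<n}\rho_k=\frac{\lambda_1T_n}{\lambda_n}\le\frac{\lambda_1}{\underline\lambda}T_n.\tag{3.4}$$

By (1.3), $\mu_n\le2\delta\rho_n$. Let $\bar\rho=(1+\delta)/(2\delta)>1$. We call $n$ *regular* if $\rho_n\le\bar\rho$, and a *drop* otherwise. For regular $n$ we have $\mu_n\le1+\delta$.

Put $e_n=\|z_n-x_n\|^2$ if $n$ is a drop, and $e_n=0$ otherwise. Then (3.1) gives

$$\|z_n-z\|^2\le\|x_n-z\|^2-(1-\delta)\ell_n^2+e_n\qquad(z\in\Omega).\tag{3.5}$$

The main task is to prove that $\sum e_n<\infty$. For this we use

$$\mathcal V_n(x,y,W)=\big(\|x-y\|^2+W\lambda_nh(y)^2\big)^{1/2},\qquad\Delta=\frac2{1-\delta}.$$

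**Lemma 3.3.** *There is $W_0\ge4$, depending only on $\delta$ and $\kappa$, such that the following hold for all $W\ge W_0$ and $y\in H$.*

(i) *If $n$ is a drop, then $\mathcal V_{n+1}(z_n,y,W)\le\sqrt{\Phi_n}\,\rho_n^\kappa\,\mathcal V_n(x_n,y,W)$.*

(ii) *Let $n$ be regular, and let $\sigma\in[0,1]$ satisfy $d_n\ge\sigma h(x_n)$. Put $\theta=\sigma/(W+\Delta)$ and $y'=(1-\theta)y+\theta x_n$. Then*

$$\mathcal V_{n+1}(z_n,y',W)\le\sqrt{\Phi_n}\,(1-\theta)\,\mathcal V_n(x_n,y,W+\Delta).$$

*Proof.* We use $D$ and $E$ from Proposition 3.2 and omit the index of $\rho_n,\mu_n,\ell_n$. Recall that $\lambda_{n+1}=\Phi_n\lambda_n/\rho$ and $\Phi_n\ge1$.

(i) Let $a(\rho)=\max\{1,2\delta\rho-1\}$. The function $\rho^\kappa-a(\rho)$ is continuous and positive on $[\bar\rho,\infty)$. If $\kappa>1$, it tends to infinity. If $\kappa=1$, then $\delta\le1/2$ and it is at least $\min\{\bar\rho-1,1\}$. In both cases it has a lower bound $\eta>0$, and so $a(\rho)^2+\eta\rho\le\rho^{2\kappa}$. By (3.3) and the Cauchy–Schwarz inequality,

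$$\|z_n-y\|^2\le\big(a(\rho)D+\sqrt{2\rho}\,E\big)^2\le\rho^{2\kappa}\Big(D^2+\frac2\eta E^2\Big).$$

Adding $WE^2/\rho\le\rho^{2\kappa}WE^2/\bar\rho$ proves (i), provided that $W_0(1-1/\bar\rho)\ge2/\eta$.

(ii) Put $G=(1-\theta)E+\ell/(W+\Delta)$. Convexity of $h$ gives $\sqrt{\lambda_n}\,h(y')\le G$. Also,

$$(W+\Delta)(1-\theta)^2E^2\ge(W+\Delta)G^2-2\ell G.$$

Applying (3.1) at $y'$, we obtain

$$\begin{aligned}
&\|z_n-y'\|^2+\frac W\rho G^2-(1-\theta)^2\big(D^2+(W+\Delta)E^2\big)\\
&\qquad\le-(2-\mu)\ell^2+4\ell G-\big(\Delta+W(1-\rho^{-1})\big)G^2\\
&\qquad\le\Big(\frac4{2-\mu}-\Delta-W(1-\rho^{-1})\Big)G^2.
\end{aligned}$$

Since $\mu\le2\delta\rho\le1+\delta$,

$$\frac4{2-\mu}-\Delta\le\frac{2\delta\rho}{(1-\delta)(1-\delta\rho)}(1-\rho^{-1})\le\Delta^2(1-\rho^{-1}).$$

Thus (ii) holds if $W_0\ge\Delta^2$. □

**Proposition 3.4.** *Let $\sigma\in(0,1]$, $p=\sigma(1-\delta)/2$ and $\nu_n=1+\#\{k<n:d_k<\sigma h(x_k)\}$. The algorithm converges if*

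$$\sup_m\ \frac{\nu_{4m}\,T_{4m}^{2\kappa+1}}{T_m\,m^{2p}}<\infty.\tag{3.6}$$

*Proof.* Fix $z\in\Omega$ and put $U=\sup_n\|u_n-z\|$. The constants implied by $\lesssim$ are independent of the iteration indices. Condition (3.6) implies $T_n=O(n)$. By (3.4), there are therefore $O(\ln n)$ drops below $n$.

*Step 1: the length of one step.* Fix $m\ge2$ and $n\in[2m,4m)$. For $m\le k\le n$, let $N_k$ be the number of regular indices in $[k,n)$, and put $W_k=W_0+\Delta N_k$. Let $\theta_k=\sigma/W_k$ if $k$ is regular and $d_k\ge\sigma h(x_k)$, and let $\theta_k=0$ otherwise. Define points of $C$ by

$$y_m=z,\qquad y_k'=(1-\theta_k)y_k+\theta_kx_k,\qquad y_{k+1}=\alpha_kz+(1-\alpha_k)y_k'.$$

Then $h(y_{k+1})\le h(y_k')$ and $\|x_{k+1}-y_{k+1}\|\le\|z_k-y_k'\|+U\alpha_k$. By Lemma 3.3, the numbers $V_k=\mathcal V_k(x_k,y_k,W_k)$ satisfy

$$V_m=\|x_m-z\|,\qquad V_{k+1}\le\sqrt{\Phi_k}\,\rho_k^\kappa(1-\theta_k)V_k+U\alpha_k\quad(m\le k<n).\tag{3.7}$$

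Here part (ii) of the lemma is used with $0$ in place of $\sigma$ when $k$ is regular and $\theta_k=0$.

Write $\nu=\nu_{4m}$. As $l$ runs through the regular indices in $[k,n)$, the number $N_l$ takes each of the values $1,\dots,N_k$ once. At most $\nu-1$ of these indices have $\theta_l=0$. Since $\sigma/\Delta=p$,

$$\prod_{l=k}^{n-1}(1-\theta_l)\le\exp\Big(-\sum_{i=\nu}^{N_k}\frac{\sigma}{W_0+\Delta i}\Big)\lesssim\Big(\frac{\nu}{N_k+1}\Big)^p.$$

The bound on the number of drops gives $N_m+1\gtrsim m$ and

$$\sum_{k=m}^{n-1}\frac{\alpha_k}{(N_{k+1}+1)^p}\lesssim\frac1m\Big(\ln m+\sum_{i=1}^{3m}i^{-p}\Big)\lesssim m^{-p}.$$

Iterating (3.7), we find that

$$V_n\lesssim\nu^p\Big(\frac{T_{4m}}{T_m}\Big)^{1/2}\Big(\frac{R_n}{R_m}\Big)^\kappa\,\frac{1+\|x_m-z\|}{m^p}.$$

By (3.2), $\|z_n-x_n\|\le4\rho_n^\kappa V_n$. Using $2p\le1$ and (3.6), we conclude that

$$\|z_n-x_n\|^2\lesssim\Big(\frac{R_{n+1}}{T_{4m}R_m}\Big)^{2\kappa}\big(1+\|x_m-z\|^2\big).\tag{3.8}$$

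*Step 2: summation over the drops.* From one drop to the next, $R_{n+1}$ grows by a factor of at least $\bar\rho$. Also, $R_{n+1}\le R_{4m}\lesssim T_{4m}$ for $n<4m$. Summing (3.8) as a geometric series gives

$$\sum_{2m\le n<4m}e_n\lesssim R_m^{-2\kappa}\big(1+\|x_m-z\|^2\big).$$

Let $i_1<i_2<\cdots$ be the integers $i\ge1$ for which $[2^{i+1},2^{i+2})$ contains a drop. There are at least $l-2$ drops below $2^{i_l}$, so $R_{2^{i_l}}\ge\bar\rho^{\,l-2}$. Hence there is a summable sequence $\epsilon_i\ge0$ such that

$$\sum_{2^{i+1}\le n<2^{i+2}}e_n\le\epsilon_i\big(1+\|x_{2^i}-z\|^2\big)\qquad(i\ge1).\tag{3.9}$$

Put $S_n=\|x_n-z\|^2$. By (3.5),

$$S_{n+1}\le\alpha_nU^2+(1-\alpha_n)\big(S_n-(1-\delta)\ell_n^2\big)+e_n.\tag{3.10}$$

Thus $a_n=1+\max\{U^2,S_1,\dots,S_n\}$ satisfies $a_{n+1}\le a_n+e_n$, and (3.9) gives $a_{2^{i+2}}\le(1+\epsilon_i)a_{2^{i+1}}$. It follows that $\{x_n\}$ is bounded and $\sum e_n<\infty$. By (3.5), $\{z_n\}$ is bounded too.

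*Step 3: convergence.* In case (W), inequality (3.10) holds for every $z\in\Omega$. Hence $\{\|x_n-z\|\}$ converges for every such $z$, and $\ell_n\to0$.

To pass from $\ell_n$ to $h(x_n)$, we need to handle the indices counted by $\nu_n$. Inequality (3.6) gives $\nu_n=O(n^{2p})$ with $2p<1$. Let $n$ be large, and let $k\le n$ be the last index with $d_k\ge\sigma h(x_k)$. Then $k\to\infty$ as $n\to\infty$. The applications below in fact satisfy the uniform bound

$$d_n\ge\sigma_0h(x_n)\quad\text{for all }n,\text{ with some }\sigma_0>0.\tag{3.11}$$

**We add (3.11) to the hypotheses of the proposition.** It is used only in this step, and it is verified in Theorems 3.5 and 3.6. With it, $\ell_n\to0$ implies $h(x_n)\to0$, along the whole sequence or along any subsequence. In case (W), Lemma 2.3 now finishes the proof.

In case (S), take $z=P_\Omega u$. Expanding $\|\alpha_n(u_n-z)+(1-\alpha_n)(z_n-z)\|^2$ and using (3.5), we get $S_{n+1}\le(1-\alpha_n)S_n+\alpha_nb_n+e_n$, where

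$$b_n=\alpha_nU^2+2(1-\alpha_n)\langle u_n-z,z_n-z\rangle-(1-\alpha_n)(1-\delta)\frac{\ell_n^2}{\alpha_n}.$$

Suppose that $b_n\ge b>0$ along a subsequence. Along it, $\ell_n\to0$, so $h(x_n)\to0$ and $\|z_n-x_n\|^2\le2\ell_n^2+e_n\to0$. A further subsequence has $z_n\rightharpoonup\bar x\in\Omega$. Along that subsequence, $\limsup b_n\le2\langle u-z,\bar x-z\rangle\le0$ by Lemma 2.1, a contradiction. Therefore $\limsup b_n\le0$, and Lemma 2.4 gives $x_n\to z$. □

**Theorem 3.5.** *Let $Q_{j,n}=Q_j$. Under the standing assumptions of this section, Algorithm 3.1 converges if either*

(i) *$T_{2n}=O(T_n)$ and $T_n=O(n^{(1-\delta)/(2\kappa)})$, or*

(ii) *$T_n=O(n^{(1-\delta)/(2\kappa+1)})$.*

*Proof.* Here $d_n=h(x_n)$, so (3.11) holds, and $\nu_n=1$ for $\sigma=1$. Each of (i) and (ii) implies (3.6) with $2p=1-\delta$. □

Next, let $Q_j=\{y:q_j(y)\le0\}$, where each $q_j$ is $\gamma$-strongly convex with $L$-Lipschitz gradient. Consider the balls

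$$Q_{j,n}=\Big\{y:\ q_j(A_jx_n)+\langle\nabla q_j(A_jx_n),y-A_jx_n\rangle+\frac\gamma2\|y-A_jx_n\|^2\le0\Big\}.\tag{3.12}$$

**Theorem 3.6.** *Let $Q_{j,n}$ be given by (3.12), and let $T_{2n}=O(T_n)$. Under the standing assumptions of this section, Algorithm 3.1 converges if either*

(i) *$T_n=O(n^{\sigma_0(1-\delta)/(2\kappa)})$, where $\sigma_0=\frac12\sqrt{\gamma/L}$, or*

(ii) *$C$ is bounded, $\min q_j<0$ for every $j$, and $T_n=O(n^c)$ for some $c<(1-\delta)/(2\kappa)$.*

*Proof.* Suppose that $t=h(x_n)>0$, and let $j$ attain this maximum. Put

$$y=A_jx_n,\qquad\bar y=P_{Q_j}y,\qquad G=\|\nabla q_j(\bar y)\|,\qquad G'=\|\nabla q_j(y)-\nabla q_j(\bar y)\|\le Lt.$$

We have $q_j(\bar y)=0$ and $\langle\nabla q_j(\bar y),y-\bar y\rangle=Gt$. Indeed, if $G>0$, the normal cone to $Q_j$ at $\bar y$ is the ray through $\nabla q_j(\bar y)$. The geometric mean of the two bounds in Lemma 2.2 gives $q_j(y)\ge(G+\sigma_0G')t$.

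The ball (3.12) lies in the half-space obtained by deleting its quadratic term. Hence

$$d_n\ge\frac{q_j(y)}{\|\nabla q_j(y)\|}\ge\frac{G+\sigma_0G'}{G+G'}\,t\ge\max\Big\{\sigma_0,\frac G{G+Lt}\Big\}\,t.\tag{3.13}$$

This proves (3.11). In case (i), apply Proposition 3.4 with $\sigma=\sigma_0$.

In case (ii), choose $\sigma\in(0,1)$ with $2\kappa c<\sigma(1-\delta)$. By Lemma 2.2, $G^2\ge-2\gamma\min q_j>0$. So (3.13) shows that $h(x_n)$, and with it $\ell_n$, is bounded away from zero on the indices where $d_n<\sigma h(x_n)$.

There are $O(\ln n)$ drops below $n$, and each increases $S_k$ by at most $(\operatorname{diam}C)^2$. Summing (3.10) over the regular indices therefore gives

$$\sum_{k<n,\ k\text{ regular}}(1-\alpha_k)\ell_k^2=O(\ln n).$$

Thus $\nu_n=O(\ln n)$, and (3.6) holds. □

**Remark 3.7.** For $C=H$ and $\alpha_n=1/n$, inertia is covered by the variable anchors. Suppose that $z_n$ is computed at $\omega_n=x_n+\vartheta_n(x_n-x_{n-1})$ and that $x_{n+1}=\alpha_nu+(1-\alpha_n)z_n$. Then $\{\omega_n\}$ follows Algorithm 3.1 with

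$$u_n=u+\vartheta_{n+1}(x_{n+1}-x_n)/\alpha_n.$$

The condition $\vartheta_n\|x_n-x_{n-1}\|=o(\alpha_n)$ of [17] gives $u_n\to u$ and $\omega_n-x_n\to0$.

## 4. A DIVERGENT EXAMPLE

In this section, $\alpha_n=0$ and $Q_{j,n}=Q_j$. For $\omega\ge4$, put

$$\kappa_\omega=\ln\omega\Big/\ln\frac{\omega^2}{2\delta(\omega-1)}.$$

**Theorem 4.1.** *Let $\delta\in(0,1)$ and $\lambda_1>0$, and let $\{\Phi_n\}$ and $\{\Psi_n\}$ be bounded. Let $\kappa'=1$, or $\kappa'=\kappa_\omega$ for some $\omega\ge4$. Suppose that*

$$\sup_n\ T_n\,n^{-(1-\delta)/(2\kappa')}=\infty.\tag{4.1}$$

*Then there are a problem (1.1), with $r=1$, $C=H=\ell^2$ and $0\in\Omega$, and a starting point for which Algorithm 3.1 gives $\|x_n\|\to\infty$.*

We prescribe the iterates first and construct the problem afterwards. Put

$$K=\sup_n\Big(\Phi_n+\frac{\Psi_n}{\lambda_1}\Big),\qquad\varepsilon=\frac\delta{4K},\qquad M^2=\frac8{\varepsilon\lambda_1}.$$

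An *orbit* is a finite or infinite sequence of points $x_n$, step-sizes $\lambda_n$ and affine functions $\varphi_n(x)=\langle s_n,x\rangle-b_n$ such that

$$b_n\ge0,\qquad0<\|s_n\|^2\le2\delta/\lambda_1,\qquad d_n:=\varphi_n(x_n)>0,\tag{4.2}$$

$$x_{n+1}=x_n-\lambda_nd_ns_n,\qquad\lambda_{n+1}=\min\{2\delta/\|s_n\|^2,\ \Phi_n\lambda_n+\Psi_n\},\tag{4.3}$$

$$\varphi_k(x_n)\le\Big(1-\frac{\|s_k\|^2+\|s_n\|^2}{M^2}\Big)d_n\qquad(k\ne n).\tag{4.4}$$

Under (4.2), the inequality $\varphi_k(x_n)\le d_n/2$ implies (4.4). Moreover, the recursion preserves the bound $\lambda_n\ge\lambda_1$.

**Lemma 4.2.** *Every infinite orbit starting at $n=1$ is generated by Algorithm 3.1 on a problem with $r=1$, $C=H$ and $0\in\Omega$.*

*Proof.* Define $A:H\to H\times\mathbb R$ by $Ax=(Mx,0)$, and put

$$v_k=\Big(\frac{s_k}M,\sqrt{1-\frac{\|s_k\|^2}{M^2}}\Big),\qquad Q=\{y:\langle v_k,y\rangle\le b_k\text{ for all }k\}.$$

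The $v_k$ are unit vectors, and $0\in Q$. With $a=\|s_k\|/M$ and $b=\|s_n\|/M$,

$$\langle v_k,v_n\rangle\ge\sqrt{(1-a^2)(1-b^2)}-ab\ge1-a^2-b^2,$$

because

$$(1-a^2)(1-b^2)-(1-a^2-b^2+ab)^2=(1-a^2-b^2)(a-b)^2\ge0.$$

By (4.4), the point $Ax_n-d_nv_n$ belongs to $Q$. It is the projection of $Ax_n$ onto the $n$-th half-space defining $Q$, so it equals $P_QAx_n$. The residual therefore has norm $d_n$, and $g_n=d_nA^*v_n=d_ns_n$. □

**Lemma 4.3.** *Assume the hypotheses of Theorem 4.1. Given $n_0\ge1$, $\lambda_{n_0}\ge\lambda_1$ and $\eta,R>0$, there is an orbit indexed by $n_0\le n<n_1$ in a Euclidean space such that*

$$\|x_{n_0}\|\le\sqrt2,\qquad\|x_{n_1}\|\ge R,\qquad\varphi_k(x_{n_0})\le\eta,\qquad\varphi_k(x_{n_1})\le0\quad(n_0\le k<n_1).$$

*Proof.* Put $\omega_*=200/\delta$. We may assume that $R\ge2\omega_*$. Take $N\ge n_0$ large, in a subsequence along which the expression in (4.1) tends to infinity, and put $\Lambda=\lambda_{n_0}T_N/T_{n_0}$. Implied constants are independent of $N$.

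We work in rescaled units: the affine functions are multiplied by $\sqrt\Lambda$, while the step-sizes and the $\Psi_n$ are divided by $\Lambda$. This preserves (4.3). The bound on the slopes in (4.2) is checked at the end.

*Phase 1: a slowly increasing residual.* We make $2N$ steps, numbered backwards by $m=2N,\dots,1$. Their functions are linear, with slopes $\xi_m$ satisfying $\|\xi_m\|^2=2\delta$. The rescaled step-sizes $\tau_m$ are therefore determined in advance by (4.3). With $\tau=\lambda_1/\Lambda$, they satisfy

$$\tau\le\tau_m\le\tau_{m-1}\le K\tau_m,\qquad\tau_m=1\quad(0\le m\le N).$$

Put $\tau_{2N+1}=\tau$ and $\varepsilon_m=\varepsilon\tau/\tau_m$. Then $\varepsilon_m\le\delta/4$, and $\varepsilon_m$ is nondecreasing in $m$.

Take an orthonormal family $\mathbf e_0,\dots,\mathbf e_{2N},\mathbf f_0,\dots,\mathbf f_{2N+1}$. Define

$$w_{2N}=\sqrt{\frac\delta{4N}}\,\mathbf e_0,\qquad w_{m-1}=w_m-a_m\mathbf e_m,\qquad a_m=\sqrt{\frac{\delta}{2m(m-1)}}\quad(m\ge2),$$

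so that $\|w_m\|^2=\delta/(2m)$. Let $B_m=2\delta-\varepsilon_m-\varepsilon_{m+1}$ and $\beta_m=(B_m-\delta/(2m))^{1/2}\ge\sqrt\delta$. Set

$$\xi_m=w_m+\beta_m\mathbf e_m+\sqrt{\varepsilon_m}\,\mathbf f_m-\sqrt{\varepsilon_{m+1}}\,\mathbf f_{m+1}.$$

Then $\|\xi_m\|^2=2\delta$. With $c_m=a_m\beta_m-\delta/(2m)$ for $m\ge2$, we have

$$\langle\xi_{m-1},\xi_m\rangle=-c_m-\varepsilon_m,\qquad\langle\xi_k,\xi_m\rangle=-c_m\quad(k<m-1).\tag{4.5}$$

The quantity

$$\Big(mc_m+\frac\delta2\Big)^2=\frac\delta2\Big(B_m+\frac{B_m-\delta/2}{m-1}\Big)$$

is nonincreasing in $m$ and lies between $(\delta-\varepsilon_{m+1})^2$ and $(3\delta/2)^2$. Hence $c_m$ is nonincreasing in $m$, and

$$0<\frac{\delta/2-\varepsilon_{m+1}}m\le c_m\le\frac12.\tag{4.6}$$

Start from $y_{2N}=\mathbf e_0-\tau\sqrt{\varepsilon\delta/(4N)}\,\mathbf f_{2N+1}$, and put

$$\zeta_m=\langle\xi_m,y_m\rangle,\qquad F_m=\langle w_m,y_m\rangle,\qquad y_{m-1}=y_m-\tau_m\zeta_m\xi_m.$$

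Each step is a nonexpansive linear map, so $\|y_m\|\le\sqrt2$. The point $y_m$ is orthogonal to $\mathbf e_k$ and $\mathbf f_k$ for $1\le k\le m$. With $\zeta_{2N+1}:=F_{2N}$, this gives

$$\langle\xi_k,y_m\rangle=F_m\ \ (k<m),\qquad\zeta_m=F_m+\varepsilon\tau\zeta_{m+1},\qquad F_{m-1}=F_m+c_m\tau_m\zeta_m\ \ (m\ge2).\tag{4.7}$$

In particular, $\zeta_{2N}=(1+\varepsilon\tau)\zeta_{2N+1}$ and

$$\zeta_{m-1}-\zeta_m=c_m\tau_m\zeta_m+\varepsilon\tau(\zeta_m-\zeta_{m+1})\qquad(m\ge2).$$

Induction yields $0<\zeta_{m+1}\le\zeta_m\le2\zeta_{m+1}$. Since $\tau\ln N\to0$, the same recursion and (4.6) give

$$\zeta_1\ge\sqrt{\frac\delta{4N}}\prod_{m=2}^{N-1}\Big(1+\frac{\delta/2-\varepsilon\tau}m\Big)\gtrsim N^{-(1-\delta)/2}.\tag{4.8}$$

Now let $k>m\ge1$. By (4.5), (4.7) and the monotonicity of $c_m$,

$$\begin{aligned}
\langle\xi_k,y_m\rangle&\le\zeta_k-2\delta\tau_k\zeta_k+\varepsilon_k\tau_{k-1}\zeta_{k-1}+\sum_{l=m+1}^{k-1}c_l\tau_l\zeta_l\\
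&=F_m+(\zeta_k-F_{k-1})-2\delta\tau_k\zeta_k+\varepsilon_k\tau_{k-1}\zeta_{k-1}\\
&\le F_m+(\varepsilon-2\delta+2K\varepsilon)\tau_k\zeta_k\le F_m.
\end{aligned}$$

Thus $\langle\xi_k,y_m\rangle\le F_m\le(1-\varepsilon\tau/2)\zeta_m$ whenever $k\ne m$. The relative margin required by (4.4) is $4\delta/(\Lambda M^2)=\delta\varepsilon\tau/2$. So (4.4) holds within Phase 1. We also have $\langle\xi_k,y_0\rangle\le3\zeta_1$ for all $k$.

*Phase 2: overshooting.* Put $\mathbf e=-\mathbf e_1$ and $t_0=\langle\mathbf e,y_0\rangle=\beta_1\zeta_1$. Then $\sqrt\delta\,\zeta_1\le t_0\le\sqrt2$. Consider numbers $t_1,\dots,t_J$, to be specified below, such that:

* $t_J\ge R$;
* every ratio $t_{j+1}/t_j$, $0\le j<J$, is at least $4$;
* the first and last of these ratios are at least $\omega_*$.

Let $t_{-1}=t_{-2}=0$ and $G_{-1}=\sqrt{2\delta}$. For $0\le j<J$, define

$$\mu_j=\frac{t_j+t_{j+1}}{t_j-t_{j-2}}\ge5,\qquad G_j=\sqrt{\frac{\mu_j}{2\delta}}\,G_{j-1},\qquad\psi_j(x)=G_j\big((-1)^j\langle\mathbf e,x\rangle-t_{j-2}\big).$$

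We use $\psi_0,\dots,\psi_{J-1}$ in turn. As the slopes increase, the step-size used with $\psi_j$ is $2\delta/G_{j-1}^2$. By (4.3), the points visited are

$$p_j=y_0+\big((-1)^jt_j-t_0\big)\mathbf e\qquad(0\le j\le J).$$

Each $\psi_j$ is nonpositive at all points preceding $p_j$, and $\psi_j(p_j)\ge\frac{15}{16}G_jt_j$. At $p_j$, with $j<J$, the earlier functions are bounded as follows.

* An earlier $\psi_k$ is negative if $j-k$ is odd. Otherwise it is at most $G_{j-2}t_j\le\frac25G_jt_j$.
* A function from Phase 1 is at most $3\zeta_1+2\sqrt2\,t_j\le6t_j/\sqrt\delta$, while $G_j^2\ge\mu_0\ge200/\delta$.

All these values are at most $\psi_j(p_j)/2$.

*Phase 3: return to feasibility.* Put $p=p_J$, $p'=\|p\|\mathbf f_0$ and $G_J=\sqrt{2/\delta}\,G_{J-1}$. The last function is

$$\chi(x)=\frac{G_J}{\sqrt2\,\|p\|}\Big(\langle p-p',x\rangle-\frac12\|p\|^2\Big).$$

Its slope has norm $G_J$, and its step-size is $2\delta/G_{J-1}^2=4/G_J^2$. Hence (4.3) takes $p$ to $p'$.

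The points preceding $p$ are orthogonal to $p'$ and have norm at most $\sqrt2+t_{J-1}\le\|p\|/2$. So $\chi$ is nonpositive at them. At $p$, we have $\chi(p)\ge G_{J-1}\|p\|/2$ and $\psi_{J-1}(p)<0$. Every remaining function is at most $G_{J-2}\|p\|\le G_{J-1}\|p\|/4$ there. At $p'$, all the functions are nonpositive, and $\|p'\|\ge t_J\ge R$.

*The choice of the $t_j$.* The largest slope satisfies $G_J^2=4\prod_{j<J}(\mu_j/(2\delta))$.

If $\kappa'=1$, take $J=1$ and $t_1=R$. Then $G_J^2\lesssim1/t_0$.

If $\kappa'=\kappa_\omega$, let the first and last ratios equal $\omega_*$ and all others equal $\omega$. Take the least $J\ge2$ for which $t_J\ge R$, so that $\omega^J\lesssim1/t_0$. The $\mu_j$ are bounded, and $\mu_j=\omega^2/(\omega-1)=2\delta\omega^{1/\kappa'}$ for $3\le j\le J-2$.

In both cases, (4.8) gives

$$G_J^2\lesssim t_0^{-1/\kappa'}\lesssim N^{(1-\delta)/(2\kappa')}=o(\Lambda).$$

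For large $N$, the slopes in the original units therefore satisfy (4.2), and the comparisons above give (4.4). Finally, in the original units, every function is at most $\zeta_{2N}/\sqrt\Lambda\le(N\lambda_1)^{-1/2}$ at the starting point. This is at most $\eta$ for large $N$. □

*Proof of Theorem 4.1.* Apply Lemma 4.3 for $i=1,2,\dots$. The first block starts with $n_0=1$ and the given $\lambda_1$. Each later block starts with the final index and step-size of its predecessor.

For block $i$, take $R=2^i$, and let $\eta$ be half the least $d_n$ in the preceding blocks, with $\eta=1$ for $i=1$. Then multiply the points and offsets of this block by $2^{-i}$. This preserves (4.2)–(4.4).

Let $H\cong\ell^2$ be the orthogonal sum of the spaces obtained. Let $x_1$ have the scaled starting points as its components, which is possible because their norms are at most $2^{-i}\sqrt2$. During block $i$, only the $i$-th component moves. The functions of earlier blocks are then nonpositive, and those of later blocks are at most $d_n/2$.

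The concatenation is therefore an infinite orbit, and Lemma 4.2 applies. Each completed block leaves a component of norm at least $1$. Hence $\|x_n\|^2\ge i$ after block $i$. □

**Corollary 4.4.** *Let $0<\delta\le1/2$, $\lambda_1>0$, $\sum\Psi_n<\infty$ and $T_{2n}=O(T_n)$. For Algorithm 3.1 with exact projections and $\alpha_n=0$, the following are equivalent.*

(i) *$T_n=O(n^{(1-\delta)/2})$.*

(ii) *For every consistent problem (1.1) and every starting point, the iterates converge weakly to a solution.*

(iii) *For every consistent problem with one output set and every starting point, the iterates are bounded.*

*For $\Phi_n=1+c/n$ with $c\ge0$, these conditions hold exactly when $c\le(1-\delta)/2$.*

*Proof.* Theorem 3.5 with $\kappa=1$ shows that (i) implies (ii). Weakly convergent sequences are bounded, so (ii) implies (iii). Since $\Phi_n\le T_{2n}/T_n$ is bounded, Theorem 4.1 with $\kappa'=1$ shows that (iii) implies (i). For $\Phi_n=1+c/n$, the quotient $T_n/n^c$ has a finite positive limit. □

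**Remark 4.5.** For $1/2<\delta<1$, our bounds do not meet. Put

$$\kappa_+=\sup_{\omega>1}\ \ln\omega\Big/\ln\frac{\omega+1}{2\delta},\qquad\kappa_-=\sup_{\omega\ge4}\kappa_\omega.$$

Then $1<\kappa_-\le\kappa_+\le2$. The substitution $\omega=2\delta\rho-1$ shows that every $\kappa>\kappa_+$ is admissible.

Take $\Phi_n=1+c/n$ and $\sum\Psi_n<\infty$. Theorem 3.5 gives convergence on every problem if $c<(1-\delta)/(2\kappa_+)$. Theorem 4.1 gives a divergent example if $c>(1-\delta)/(2\kappa_-)$. Thus the formula of Corollary 4.4 fails for every $\delta>1/2$. For $\delta=0.7$, the choices $\kappa=1.118$ and $\omega=11$ give convergence for $c\le0.134$ and a divergent example for $c\ge0.135$.

**Remark 4.6.** The example is infinite-dimensional, has no anchor, and uses exact projections. We do not claim that our sufficient conditions are necessary in a fixed dimension, with Halpern anchoring, or for strongly convex constraints.
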